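\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\Pb}{\mathcal{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\triang}{\hfill$\triangle$}
\numberwithin{equation}{section}

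\title[Quantum controllability on crystals and flux-threaded tori]{Quantum controllability on crystals and flux-threaded tori through uniform electric fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{81Q93, 35Q41, 35J10, 81Q70}

\begin{document}

\begin{abstract}
We study a quantum particle in a periodic potential on $\R^d$ whose only control is a spatially uniform electric field. Equivalently, the particle lives on a flat torus and is driven by Faraday induction, for all values of the static fluxes at once. The potential is any real function in $L^s_{\mathrm{loc}}$, with $s\geq2$ and $s>d/2$, whose periods form a lattice. The controls are smooth, with no bound on their size or duration. We prove that the propagators approximate every continuous family of unitary operators, strongly and uniformly in the quasi-momentum, if and only if the potential does not separate in orthogonal variables. In that case, the quasi-momentum distribution, up to translation, is the only obstruction to steering a state approximately, and the isomorphism class of the Bloch bundle is the only obstruction to steering filled bands uniformly.
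\end{abstract}

\maketitle

\section{Introduction}

Much of what is known about the control of infinite-dimensional quantum systems concerns Hamiltonians with a basis of eigenvectors. In that situation one can address transitions between energy levels one by one, and the free evolution can be undone by waiting until it recurs. Lie--Galerkin techniques turn these two facts into approximate controllability, under non-resonance conditions on the spectrum \cite{CMSB09,BCCS12}.

Balmaseda, Lonigro and P\'erez-Pardo \cite{BLP23} brought these techniques to \emph{quantum induction control}: a particle moves on a circuit and is steered by varying the magnetic flux through its loops. Their theorems assume that the spectrum is non-resonant at a given value of the flux, and the controls are designed for that value. These controls are discontinuous, and the use of smooth ones is left open. Related results for singular control terms are obtained in \cite{BLP24}.

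A real loop also encloses a stray flux, which is not known. One would therefore like a single control to work for all the static fluxes. When the circuit is a ring or a flat torus, this question has a second meaning. By Bloch theory the flux is a quasi-momentum, and the family of all these systems is the equation
\begin{equation}\label{eq:length}
 i\frac{\d}{\d t}\Psi(t)=\bigl(-\Delta+V(x)-E(t)\cdot x\bigr)\Psi(t),\qquad \Psi(t)\in L^2(\R^d),
\end{equation}
with $V$ periodic. This is the standard model of an electron in a crystal exposed to light, and of an atom in a shaken optical lattice. We ask which evolutions the field $E(t)$ can produce. The drift has band spectrum \cite[Sec.~XIII.16]{RS78}, so that wave packets spread instead of recurring.

Several lines of work come close to this problem. For decaying potentials, bound states can be approximately stabilised in the presence of continuous spectrum \cite{Mir09}. Small-time methods need no spectral assumption \cite{BP24,Poz26}, but they rely on further, non-uniform control fields. Continua of systems sharing one control have been studied for spins \cite{LK09,BCR10} and for systems with finitely many levels \cite{ABS19,LBS25}. For shaken optical lattices, controls that prepare prescribed states have been found numerically \cite{WYKA17} and implemented \cite{Dup21}. There is also a well-known negative result: unitary evolution does not change the Chern number of a filled band \cite{DR15,CCB15}. We are not aware of a previous description of the states that \eqref{eq:length} can approximately reach, for any non-constant periodic potential.

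In this article we give such a description in every dimension. We assume only that $V$ is locally integrable to a suitable power and that its periods form a lattice. If $V$ is a sum of two functions of orthogonal variables, the dynamics factorises. We prove that in all other cases smooth uniform fields, of unrestricted size and duration, approximate every unitary operator that commutes with the lattice translations. The approximation is uniform in the quasi-momentum when the target depends continuously on it. No non-resonance or genericity condition is needed, and bands may overlap or cross. As consequences we obtain the closure of the reachable set of every state, a converse to the conservation of Chern numbers, and induction controls that are insensitive to the stray flux.

The main difficulty is to undo the spreading of wave packets. By averaging in the Kramers--Henneberger frame \cite{Hen68} we can replace $V$ by any one of its harmonics. Bloch oscillations then cancel the dispersion in the direction of that harmonic, as in dynamic localisation \cite{DK86}. Meanwhile, however, the particle spreads in the transverse directions, and repairing this takes more time and produces more spreading. We break the circle by using a fixed number of distant regions of momentum space as a quantum register. The register reads the momentum one binary digit at a time, in the spirit of phase estimation and fast-forwarding \cite{Kit95,AA17}. It thereby cancels a dispersion of order $4^n$ with a number of slow operations that is only polynomial in $n$. Unwanted phases are removed by permuting the regions, as in dynamical decoupling \cite{VKL99}.

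Section~\ref{sec:main} contains the definitions, two examples and the main theorems. Section~\ref{sec:dynamics} treats the dynamics and the averaging of the potential, and Section~\ref{sec:pulses} gives quantitative results in one dimension. In Section~\ref{sec:control} we reverse the dispersion and prove the theorems. Two further applications and the limits of the method are discussed in Section~\ref{sec:conclusions}.

\section{Mathematical Preliminaries and Main Results}\label{sec:main}

We begin with the class of potentials.

\begin{definition}
A \emph{crystal potential} is a real function $V\in L^s_{\mathrm{loc}}(\R^d)$, with $2\leq s<\infty$ and $s>d/2$, whose group of periods is a lattice $\Lambda$ of rank $d$. It is \emph{separable} if there is an orthogonal decomposition of $\R^d$ into two non-zero subspaces, $x=x'+x''$, such that $V(x)=V_1(x')+V_2(x'')$.
\end{definition}

Let $\Lambda^*=\{G\in\R^d\mid G\cdot\Lambda\subset2\pi\Z\}$, write $V=\sum_{G\in\Lambda^*}\hat V_Ge^{iG\cdot x}$, and put
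\[
 \Sigma=\{G\in\Lambda^*\setminus\{0\}\mid\hat V_G\neq0\}.
\]
Then $\Sigma=-\Sigma$, and $\Sigma$ generates $\Lambda^*$ because $\Lambda$ contains all the periods of $V$. Join $G,G'\in\Sigma$ by an edge when $G\cdot G'\neq0$. The potential is non-separable exactly when this graph is connected.

\begin{definition}
Let $V$ be a crystal potential and $P=-i\nabla$. The associated \emph{induction control system} is
\begin{equation}\label{eq:velocity}
 i\frac{\d}{\d t}\Phi(t)=H(a(t))\Phi(t),\qquad H(a)=(P+a)^2+V .
\end{equation}
An \emph{admissible control} is a function $a\in C_c^\infty((0,T);\R^d)$, for some $T>0$. We denote by $U_a$ the propagator of \eqref{eq:velocity} from $0$ to $T$.
\end{definition}

The solutions of \eqref{eq:length} are $\Psi(t)=e^{ia(t)\cdot x}\Phi(t)$ with $a(t)=\int_0^tE$. In particular, $U_a$ is also the propagator of \eqref{eq:length} for the field $E=a'$.

We work in the momentum representation, where $P$ is multiplication by $p\in\R^d$. The Brillouin torus is $\B=\R^d/\Lambda^*$, and $L^2(\R^d)$ is the direct integral over $\B$ of the spaces
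\[
 \H_k=\ell^2(k+\Lambda^*),\qquad\text{with orthonormal basis }\{\ket p\}_{p\in k+\Lambda^*}.
\]
Multiplication by $e^{iG\cdot x}$, for $G\in\Lambda^*$, is the shift $S_G\ket p=\ket{p+G}$. A representative $k\in\R^d$ identifies $\H_k$ with $\ell^2(\Lambda^*)\cong L^2(\R^d/\Lambda)$, and continuity in $k$ always refers to this identification. It turns $H(a)$ into the operator $(P+k+a)^2+V$ on the torus $\R^d/\Lambda$, where $k$ plays the role of the static fluxes.

Let $\X$ be the Banach space of continuous sections $k\mapsto f(k)\in\H_k$, with the supremum norm. By restriction to the cosets, $C_c^\infty(\R^d)$ is a dense subspace of $\X$.

\begin{definition}
A \emph{fibred operator} is a family $W=(W(k))_{k\in\B}$ of operators on $\H_k$ with $\norm W:=\sup_k\norm{W(k)}<\infty$. It is \emph{continuous} if $W$ and $W^*$ preserve $\X$. We denote by $\U$ the group of continuous fibred unitary operators. A \emph{band projection} is a norm-continuous family $\Pb$ of orthogonal projections of finite rank. The ranges of $\Pb(k)$ form a vector bundle over $\B$, the \emph{Bloch bundle} of $\Pb$.
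\end{definition}

We write $\Pi_R$ for the fibred projection onto the momenta $|p|\leq R$. The \emph{quasi-momentum distribution} of $\Psi\in L^2(\R^d)$ is $\rho_\Psi(k)=\sum_{G\in\Lambda^*}|\hat\Psi(k+G)|^2$.

\begin{example}\label{ex:ring}
For $d=1$, every real non-constant periodic $V\in L^2_{\mathrm{loc}}$ is a non-separable crystal potential. Each fibre describes a ring around a solenoid. Up to the potential, this is the ring considered in \cite{BLP23}, except that here the induced field is spread along the ring instead of being concentrated at a junction. If $V$ is a cosine, the fibre is also the Hamiltonian of a Cooper-pair box, with offset charge $k$ and gate charge $a(t)$ \cite{Koc07}.\triang
\end{example}

\begin{example}
Let $G_1,G_2$ be a basis of $\R^2$ and $V=\cos(G_1\cdot x)+\cos(G_2\cdot x)$. This potential is separable exactly when $G_1\cdot G_2=0$. Adding any non-zero multiple of $\cos((G_1+G_2)\cdot x)$ makes it non-separable in all cases. In dimension three, Coulomb singularities are allowed.\triang
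\end{example}

The following three theorems are the main results.

\begin{theorem}\label{thm:main}
For a crystal potential $V$ the following are equivalent:
\begin{enumerate}[label=\textit{(\roman*)},nosep,leftmargin=*]
\item $V$ is not separable.
\item For all $W\in\U$ and $R,\varepsilon>0$ there is an admissible control $a$ with $\norm{(U_a-W)\Pi_R}<\varepsilon$.
\end{enumerate}
If they hold, every unitary operator on $L^2(\R^d)$ that commutes with the translations by $\Lambda$ is a strong limit of propagators $U_a$.
\end{theorem}

\begin{theorem}\label{thm:states}
Let $V$ be a non-separable crystal potential and $\Psi_0,\Psi_1\in L^2(\R^d)$. The following are equivalent:
\begin{enumerate}[label=\textit{(\roman*)},nosep,leftmargin=*]
\item For every $\varepsilon>0$ there are $T>0$ and $E\in C_c^\infty((0,T);\R^d)$ such that the solution of \eqref{eq:length} with $\Psi(0)=\Psi_0$ satisfies $\norm{\Psi(T)-\Psi_1}<\varepsilon$.
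\item There is $a_1\in\R^d$ such that $\rho_{\Psi_1}(k)=\rho_{\Psi_0}(k-a_1)$ for almost every $k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:bands}
Let $V$ be a non-separable crystal potential and let $\Pb_0,\Pb_1$ be band projections. Then
\[
 \inf_{a\ \mathrm{admissible}}\ \sup_{k\in\B}\norm{U_a(k)\Pb_0(k)U_a(k)^*-\Pb_1(k)}=0
\]
if and only if their Bloch bundles are isomorphic. For $d\leq3$ this means that they have the same rank and the same Chern numbers.
\end{theorem}

\section{Dynamics and averaged potentials}\label{sec:dynamics}

\subsection{The propagators}

We give $\U$ the topology of strong convergence on $\X$. Since it consists of surjective isometries, products and inverses are continuous.

\begin{lemma}\label{lem:topology}
\begin{enumerate}[label=\textit{(\roman*)},nosep,leftmargin=*]
\item $W_n\to W$ in $\U$ if and only if $\norm{(W_n-W)\Pi_R}\to0$ for every $R$. This implies strong convergence on $L^2(\R^d)$.
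\item If a compact set $K\subset\R^d$ projects injectively to $\B$ and $\Gamma$ is a unitary operator on $\ell^2(\Lambda^*)$, there is $W\in\U$ with $W(k)=\Gamma$ for $k\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Convergence on the range of every $\Pi_R$ gives strong convergence on $\X$ and on $L^2(\R^d)$, by density of $C_c^\infty$. Conversely, each vector $\ket p$ with $|p|\leq R$ is a value of one of finitely many sections, namely bump functions with small support. Since $\Pi_R(k)$ has bounded rank, the claim follows.

(ii) Write $\Gamma=e^{iA}$ with $A$ bounded and self-adjoint. Some compact neighbourhood of $K$ still projects injectively. Take a real continuous $\chi$ supported in it and equal to $1$ on $K$. Put $W(k)=e^{i\chi(k)A}$ there, and let $W$ be the identity on the remaining fibres.
\end{proof}

Let $\X^2=\{f\in\X\mid P^2f\in\X\}$. The Sobolev inequality on the torus gives
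\begin{equation}\label{eq:sobolev}
 \norm{Vf}_\X\leq C\norm V_{L^s(\R^d/\Lambda)}\norm{(1+P^2)f}_\X .
\end{equation}
Approximating $V$ by bounded functions shows that its relative bound is zero. Hence the fibres of $H(a)$ are self-adjoint, and its resolvents map $\X$ onto $\X^2$. By the Hille--Yosida theorem, $-iH(a)$ with domain $\X^2$ generates a group of isometries of $\X$, which lies in $\U$. The domain does not depend on $a$. For smooth $a(t)$, Kato's theorem \cite{Kat53} therefore provides a propagator in $\U$, which gives strong solutions for initial data in the domain.

\begin{definition}
We denote by $\Sg$ the closure in $\U$ of the set of propagators $U_a$ of admissible controls.
\end{definition}

Controls can be concatenated, so $\Sg$ is a closed semigroup. Statement (ii) of Theorem~\ref{thm:main} says that $\Sg=\U$.

\subsection{Selecting one harmonic}

\begin{proposition}\label{prop:harmonic}
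The semigroup $\Sg$ contains:
\begin{enumerate}[label=\textit{(\roman*)},nosep,leftmargin=*]
\item the operators $e^{i(b\cdot P+c)}$, for $b\in\R^d$ and $c\in\R$;
\item the propagator, over any compact time interval, of $P^2+u(t)S_G+\overline{u(t)}S_{-G}$, for $G\in\Sigma$ and $u$ piecewise continuous with $|u|\leq|\hat V_G|/2$.
\end{enumerate}
In particular $e^{-itP^2}\in\Sg$ for $t\geq0$.
\end{proposition}

\begin{proof}
For $f\in\X^2$, a propagator $U$ of \eqref{eq:velocity} satisfies $\norm{Uf-f}_\X\leq\int\norm{H(a(t))f}_\X\,\d t$. A fast smooth ramp between two values of $a$ thus has a propagator close to the identity. Hence $e^{-itH(a)}\in\Sg$ for all $t\geq0$ and $a\in\R^d$.

For $b\neq0$ we have $tH(-b/2t)=tH(0)-b\cdot P+|b|^2/4t$. Let $t\to0$ along a sequence with $|b|^2/4t\equiv-c$ modulo $2\pi$. Duhamel's formula on $\X^2$ gives (i) for $b\neq0$, and products give it for $b=0$.

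Conjugating by translations, $\Sg$ contains the forward evolutions of $P^2+V(\cdot+b)$. These operators and their convex combinations all have domain $\X^2$, so Trotter's formula \cite{Tro59} gives the forward evolutions of the convex combinations. Let $\nu$ be a continuous probability density on $\R^d/\Lambda$. The Riemann sums of $\int V(\cdot+b)\nu(b)\,\d b$ converge in $L^s$. By \eqref{eq:sobolev} and Duhamel's formula, this averaged potential is available as well. For $\nu(b)=1+2\,\mathrm{Re}(\zeta e^{-iG\cdot b})$, with $|\zeta|\leq1/2$ and normalised Haar measure, it equals
\[
 \hat V_0+\zeta\hat V_GS_G+\overline{\zeta\hat V_G}\,S_{-G}.
\]
The constant is removed by (i). This proves (ii) for step functions $u$. The general case follows because the propagator depends continuously, in norm, on $u\in L^1$.
\end{proof}

\section{One-dimensional pulses and Bloch oscillations}\label{sec:pulses}

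In this section the momentum is $q\in\R$, the fibres are $\ell^2(k+\Z)$, and $S\ket q=\ket{q+1}$. We fix $u_0>0$.

\begin{definition}
A \emph{pulse} is a finite product of operators $e^{i(bq+c)}$ and of propagators of $q^2+u(t)S+\overline{u(t)}S^*$, with $u$ piecewise continuous and $|u|\leq u_0$. Its \emph{duration} is the total length of the time intervals involved.
\end{definition}

Pulses can be applied in $\R^d$ along any $G\in\Sigma$. Put $q=G\cdot P/|G|^2$, $S=S_G$ and $u_0=|\hat V_G|/(2|G|^2)$, so that each coset $p+\Z G$ is a one-dimensional fibre. If $\pi_G$ is the orthogonal projection onto $G^\perp$, then $P^2=|G|^2q^2+|\pi_GP|^2$, and the last term commutes with $q$ and $S$. Proposition~\ref{prop:harmonic} gives, for every pulse $U$ of duration $T$,
\begin{equation}\label{eq:lift}
 U\exp\bigl(-iT|G|^{-2}|\pi_GP|^2\bigr)\in\Sg .
\end{equation}
Because of the second factor we must keep track of durations. The next two lemmas show that they are polynomial in the inverse of the error $\delta$. The letter $C$ denotes constants independent of $\delta$ and $k$, which may change from line to line.

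\begin{lemma}\label{lem:bloch}
For every $R>0$ there is $C$ with the following property. For all sufficiently small $\delta>0$ and all $0\leq\tau\leq1/\delta$, there is a pulse $U$ of duration at most $\delta^{-C}$ such that $\|(U-e^{i\tau q^2})\Pi_R\|\leq C\delta$.
\end{lemma}

\begin{proof}
Put $u=\delta^2$ and $h(a)=(q+a)^2+u(S+S^*)$. The propagator of $h(a(t))$ is a pulse. Indeed, the substitution $\psi=e^{-i(b(t)q+c(t))}\tilde\psi$, with $b'=2a$ and $c'=a^2$, removes $a$ and changes only the phase of $u$.

On the fibre $k$, the eigenvalues of $h(a)$ are $\lambda_n(k+a)$, $n\geq1$, where $\lambda_n$ are the $1$-periodic band functions of the Mathieu operator $-\partial_x^2+2u\cos x$. Fix $N$ with $N^2/4\geq R^2+2$. Then $\lambda_n\geq R^2+1$ for $n>N$. Since $\norm{(h(0)-q^2)\ket q}\leq2u$, the projection $\Pi^>$ onto these bands satisfies
\begin{equation}\label{eq:tail}
 \norm{\Pi^>\Pi_R}\leq Cu .
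\end{equation}

The $n$-th spectral gap of the Mathieu operator has length $c_nu^n(1+o(1))$ as $u\to0$, with $c_n>0$ \cite{LK63}. So each of the first $N$ eigenvalues is simple, and lies at distance at least $u^N/C$ from the rest of the spectrum on its fibre. Fix $k$ and $n\leq N$. Since $h(a)$ is a real matrix, we can choose a real normalised eigenvector $\varphi(a)$, smooth in $a\in[0,1]$, and then $\varphi'\perp\varphi$. Let $\varphi_1=(h(a)-\lambda_n(k+a))^{-1}\varphi'$, with the inverse taken on $\varphi^\perp$. The derivative $\partial_ah$ is $h$-bounded, so differentiating the eigenvalue equation and the reduced resolvent gives
\[
 |\lambda_n'|\leq C,\qquad\norm{\varphi_1}+\norm{\varphi_1'}\leq Cu^{-3N}.
\]
On a time interval where $\dot a$ is constant, the function $\psi=e^{-i\int\lambda_n(k+a)\,\d t}(\varphi+i\dot a\varphi_1)$ satisfies
\begin{equation}\label{eq:adiabatic}
 \norm{(i\partial_t-h(a))\psi}=\dot a^2\norm{\varphi_1'} .
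\end{equation}

Let $T\geq2\delta^{-3}$. Move $a$ from $0$ to $\delta^2$ at speed $(T-\tau\delta^{-2})^{-1}$. Then move it on to $1$, and back to $0$, at speed $1/T$. This defines a pulse $U$ of duration $2T-\tau$, and all speeds are at most $2/T$. With $\bar\lambda_n=\int_0^1\lambda_n$, which does not depend on $k$, we have
\[
 \int\lambda_n(k+a(t))\,\d t=2T\bar\lambda_n-\frac{\tau}{\delta^2}\int_0^{\delta^2}\lambda_n(k+a)\,\d a=2T\bar\lambda_n-\tau\lambda_n(k)+O(\delta).
\]
Applying \eqref{eq:adiabatic} and Duhamel's formula on each of the three legs gives
\[
 U\varphi(0)=e^{-2iT\bar\lambda_n}e^{i\tau\lambda_n(k)}\varphi(0)+O(\delta+u^{-3N}/T).
\]
Let $T_0=\delta^{-6N-4}$. By Dirichlet's approximation theorem there is an integer $1\leq j\leq\lceil1/\delta\rceil^N$ such that $T=jT_0$ satisfies $|e^{-2iT\bar\lambda_n}-1|\leq2\pi\delta$ for all $n\leq N$. With this choice, $U=e^{i\tau h(0)}+O(\delta)$ on the first $N$ bands. We conclude by \eqref{eq:tail} and the bound $\|e^{i\tau h(0)}-e^{i\tau q^2}\|\leq2\tau u\leq2\delta$.
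\end{proof}

\begin{lemma}\label{lem:rotation}
Let $R>0$, let $N\geq1$ be an integer, and let $\kappa\in C_c^\infty(\R)$ be real, with support disjoint from its translate by $N$. Put
\[
 W_z=\exp\bigl(zS^N\kappa(q)-\bar z\kappa(q)S^{-N}\bigr),\qquad z\in\C,\quad|z|\leq\pi .
\]
There is $C$ such that, for all sufficiently small $\delta>0$, there are pulses $U_z$ with $\norm{(U_z-W_z)\Pi_R}\leq C\delta$. Their duration is independent of $z$ and at most $\delta^{-C}$.
\end{lemma}

\begin{proof}
Every operator of the form $W_z$ commutes with $\Pi_R$ when $R$ is large. We enlarge $R$ so that this holds for all those used below. The errors then add up in products.

Suppose first that $N=1$. Choose a Schwartz function $g$ with $-i\int g(t)e^{it(2q+1)}\,\d t=\kappa(q)$. Let $n=\lceil1/\delta\rceil$, and let $U'$ be the pulse given by $u(t)=zg(t)/n$ on $[-n,n]$. Then $e^{inq^2}U'e^{inq^2}$ is the propagator of $u(t)Se^{it(2q+1)}$ plus its adjoint. Its Dyson series gives, in norm,
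\[
 e^{inq^2}U'e^{inq^2}=\mathbb I+\frac1n\bigl(zS\kappa(q)-\bar z\kappa(q)S^*\bigr)+O(n^{-2})=W_{z/n}+O(n^{-2}).
\]
By Lemma~\ref{lem:bloch} there is a pulse $U''$, of duration at most $n^C$, with $U''\Pi_R=e^{inq^2}\Pi_R+O(n^{-2})$. Hence $U'U''\Pi_R=\Pi_Re^{-inq^2}W_{z/n}+O(n^{-2})$, and so $U''U'U''\Pi_R=W_{z/n}\Pi_R+O(n^{-2})$. We take $U_z=(U''U'U'')^n$.

Now let $N\geq2$. The pairs $\{q,q+N\}$, for $q\in\operatorname{supp}\kappa$, are disjoint. A partition of unity therefore splits $W_z$ into commuting factors, and we may assume that $\kappa$ is supported in an interval $I$ of length less than $1/2$. Let $\tilde\kappa$ be smooth and real, equal to $1$ on $I$, and supported in an interval of length less than $1$. For $1\leq r<N$ put
\[
 J_r=\exp\Bigl(\frac\pi2\bigl(S\tilde\kappa(q-r)-\tilde\kappa(q-r)S^*\bigr)\Bigr).
\]
For $q\in I$, this operator fixes $\ket q$ and sends $\ket{q+r}$ to $\ket{q+r+1}$. Thus $J=J_{N-1}\cdots J_1$ satisfies $W_z=J\exp(zS\kappa(q)-\bar z\kappa(q)S^*)J^{-1}$. Each factor is covered by the case $N=1$.
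\end{proof}

\section{Reversal of the dispersion and Controllability}\label{sec:control}

Throughout the first three subsections, $V$ is a non-separable crystal potential. The aim of the first two is to prove that $e^{i\tau P^2}\in\Sg$ for $\tau>0$.

\subsection{A large quadratic phase from few linear phases}

The following lemma concerns matrices only. Both bounds in \eqref{eq:word-bounds} matter. The first will limit the number of pulses, and the second the time spent in free flight.

\begin{lemma}\label{lem:word}
There is a constant $C_*$ with the following property. For every integer $n\geq1$ there are matrices $\Gamma_0,\dots,\Gamma_J\in U(36)$ and real diagonal matrices $\Theta_1,\dots,\Theta_J$ with
\begin{equation}\label{eq:word-bounds}
 J\leq C_*n^5,\qquad\sum_{r=1}^J\norm{\Theta_r}\leq C_*4^n,
\end{equation}
such that $\mathsf W_n(x)=\Gamma_Je^{ix\Theta_J}\cdots\Gamma_1e^{ix\Theta_1}\Gamma_0$ satisfies, for the first basis vector $\mathbf e$,
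\[
 \bigl|\mathsf W_n(x)\mathbf e-e^{2\pi i4^nx^2}\mathbf e\bigr|\leq C_*/n,\qquad|x|\leq1/4 .
\]
\end{lemma}

\begin{proof}
Give $\C^6$ the orthonormal basis formed by $\ket*$ and $\ket c$, $c\in\Z/5\Z$. Identify $\C^{36}$ with $\C^6\otimes\C^6$, with $\mathbf e=\ket*\otimes\ket*$. Choose a real $\chi\in C_c^\infty((-1,1))$ with $\chi=1$ on $[-1/4,1/4]$ and $\sum_{j\in\Z}\chi(\theta-j)^2=1$. For integers $M\geq0$ define
\[
 v_M(\theta)=\sum_{j\in\Z}\chi(\theta-j)\,e^{-2\pi iM(\theta-j)^2}\,\ket{j\bmod5},
 \qquad
 F_M(\theta)=\exp\Bigl(\frac\pi2\bigl(\kb{v_M(\theta)}*-\kb*{v_M(\theta)}\bigr)\Bigr).
\]
These functions are smooth and $5$-periodic, $v_M$ is a unit vector, and $F_M\ket*=v_M$.

Let $\Theta$ be the diagonal matrix whose entry at $\ket c\otimes\ket{c'}$ is the representative of $c'-2c$ in $\{-2,\dots,2\}$, and whose other entries vanish. We claim that
\begin{equation}\label{eq:digit}
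 e^{8\pi iM\theta\Theta}\bigl(v_{4M}(\theta)\otimes v_0(2\theta)\bigr)=v_0(\theta)\otimes v_M(2\theta).
\end{equation}
Indeed, if $\chi(\theta-j)\chi(2\theta-j')\neq0$, the integer $h=j'-2j$ satisfies $|h|<3$. It is therefore the corresponding entry of $\Theta$. Moreover,
\[
 4(\theta-j)^2=(2\theta-j'+h)^2\equiv(2\theta-j')^2+4h\theta\pmod\Z .
\]
This proves \eqref{eq:digit} term by term.

Let $\mathsf X$ exchange the two tensor factors. By \eqref{eq:digit}, the matrix
\[
 \mathsf X\,\bigl(F_0(\theta)^{-1}\otimes\mathbb I\bigr)\,e^{8\pi iM\theta\Theta}\,\bigl(\mathbb I\otimes F_0(2\theta)\bigr)
\]
sends $v_{4M}(\theta)\otimes\ket*$ to $v_M(2\theta)\otimes\ket*$. Apply it successively with $\theta=2^lx$ and $M=4^{n-l-1}$, for $l=0,\dots,n-1$, and then apply $F_1(2^nx)^{-1}\otimes\mathbb I$. The product sends $v_{4^n}(x)\otimes\ket*$ to $\mathbf e$. For $|x|\leq1/4$ we have $v_{4^n}(x)=e^{-2\pi i4^nx^2}\ket0$. If we start with a permutation taking $\mathbf e$ to $\ket0\otimes\ket*$, we thus obtain a matrix that sends $\mathbf e$ exactly to $e^{2\pi i4^nx^2}\mathbf e$. The diagonal exponentials used so far contribute at most $\sum_l16\pi\,4^{n-l-1}2^l\leq8\pi4^n$ to the sum in \eqref{eq:word-bounds}.

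It remains to replace the $2n+1$ factors $F_0^{\pm1}$ and $F_1^{-1}$. Expand the exponent of any of them in a Fourier series. It becomes $\sum_{c}\sum_{\nu\in\Z}B_{c,\nu}(\theta)$, where $B_{c,\nu}(\theta)$ is a constant skew-Hermitian matrix conjugated by $\exp(\frac{2\pi i}5\nu\theta\kb cc)$. By smoothness, $\sum(1+|\nu|)\norm{B_{c,\nu}}<\infty$. Hence
\[
 \Bigl(\prod_{c}\prod_{|\nu|\leq n^2}e^{B_{c,\nu}(\theta)/n^2}\Bigr)^{n^2}
\]
approximates the factor with error $O(n^{-2})$, uniformly in $\theta$. For $\theta=2^lx$ with $l\leq n$, this is a product of the required form. It has $O(n^4)$ diagonal exponentials, each with $\norm{\Theta_r}=O(n^22^n)$. Altogether the error is $O(1/n)$, the number of factors is $O(n^5)$, and the sum in \eqref{eq:word-bounds} increases by $O(n^72^n)$.
\end{proof}

\subsection{A register in momentum space}

The graph on $\Sigma$ is connected. We can therefore choose $G_1,\dots,G_m\in\Sigma$, with $m\geq35$ and repetitions allowed, that span $\R^d$ and satisfy $G_i\cdot G_{i+1}\neq0$. For positive integers $N_1,\dots,N_m$ and $L$, put
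\[
 \ell_0=0,\qquad\ell_j=L\sum_{i\leq j}N_iG_i,\quad1\leq j\leq m .
\]
We fix $N_1,\dots,N_m$ once and for all so that
\begin{equation}\label{eq:labels}
 G_i\cdot(\ell_j-\ell_{j'})\neq0\qquad\text{whenever }j'\in\{i-1,i\}\text{ and }j\neq j' .
\end{equation}
This is possible because each of these expressions is a non-zero linear form in $(N_1,\dots,N_m)$: one of $N_{i-1},N_i,N_{i+1}$ occurs in it, with a non-zero coefficient.

Fix $R\geq1$ and let $B_R$ be the closed ball of radius $R$. For large $L$ the balls $\ell_j+B_R$ are disjoint. Let $\Pi_{\mathrm{reg}}$ be the projection onto their union. Writing $p=\ell_j+\xi$, we identify its range with $L^2(B_R;\C^{m+1})$, and we call $j$ the \emph{level}. Level $0$ is the range of $\Pi_R$.

\begin{definition}
A function $\mathsf M\colon B_R\to U(m+1)$ is \emph{realised with error $\varepsilon$} if there is $U\in\Sg$ with $\norm{(U-\mathsf M)\Pi_{\mathrm{reg}}}\leq\varepsilon$.
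\end{definition}

Errors add up under products. By Proposition~\ref{prop:harmonic}, the functions
\begin{equation}\label{eq:flights}
 \diag_j\bigl(e^{-it|\xi+\ell_j|^2}\bigr)\quad(t\geq0),\qquad\diag_j\bigl(e^{i(b\cdot(\xi+\ell_j)+c)}\bigr)
\end{equation}
are realised with error $0$.

We can also act on the levels $i-1$ and $i$ alone. Consider the images of the balls under $q=G_i\cdot p/|G_i|^2$. By \eqref{eq:labels}, for large $L$ the intervals of levels $i-1$ and $i$ are at distance more than $2$ from each other and from the remaining intervals. Take $N=LN_i$, and take $\kappa$ equal to $1$ on the interval of level $i-1$ and supported in its $1/2$-neighbourhood. The operator $W_z$ of Lemma~\ref{lem:rotation} then acts on the register as $\exp(z\kb i{i-1}-\bar z\kb{i-1}i)$. By Euler's decomposition, every $\Gamma\in SU(2)$ on these two levels is a product of three such matrices. Lemma~\ref{lem:rotation}, with a radius that covers all the intervals, and \eqref{eq:lift} show that
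\begin{equation}\label{eq:gates}
 \Gamma\,\diag_j\bigl(e^{-iT_i|\pi_{G_i}(\xi+\ell_j)|^2}\bigr)
\end{equation}
is realised with error $C\delta$. Here $0\leq T_i\leq\delta^{-C}$, and $T_i$ does not depend on $\Gamma$. From now on, $C$ may depend on $R$ and $L$, and so may the meaning of ``sufficiently small $\delta$''.

The next lemma reduces all unwanted phases to a scalar factor.

\begin{lemma}\label{lem:echo}
There is $C_0$, independent of $R$ and $L$, such that the following holds for all large $L$ and all sufficiently small $\delta$.
\begin{enumerate}[label=\textit{(\roman*)},nosep,leftmargin=*]
\item For each $\beta\geq0$ there is a quadratic form $Q$, with $0\leq Q(\xi)\leq(C_0\beta/L+\delta^{-C})|\xi|^2$, such that
\[
 e^{-iQ(\xi)}\diag_j\bigl(e^{i(b_j\cdot\xi+c_j)}\bigr)
\]
is realised with error $C\delta$ for all $b_j\in\R^d$ with $|b_j|\leq\beta$ and all $c_j\in\R$.
\item For each $\Gamma\in U(m+1)$ there is a quadratic form $Q$, with $0\leq Q(\xi)\leq\delta^{-C}|\xi|^2$, such that $e^{-iQ(\xi)}\Gamma$ is realised with error $C\delta$.
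\end{enumerate}
The constant $C$ does not depend on $\beta$ or $\Gamma$.
\end{lemma}

\begin{proof}
(i) Fix a sequence of transpositions of adjacent levels whose partial products visit every permutation $\sigma$ and end at the identity. Perform them, up to signs, by \eqref{eq:gates}. At the first visit to $\sigma$, insert a free flight of length $t_\sigma\geq0$. Then apply \eqref{eq:gates} once for each $i$, with a diagonal $\Gamma$, and finish with the second operation in \eqref{eq:flights}.

The product is diagonal, and the phase of its $j$-th entry is a polynomial of degree two in $\xi$. Its quadratic part is $-Q$ for every $j$, where $Q$ is the sum of $\sum_\sigma t_\sigma|\xi|^2$ and of one term $T_i|\pi_{G_i}\xi|^2$ for each use of \eqref{eq:gates}. Its linear part has coefficient
\begin{equation}\label{eq:linear}
 b+b_j^0-2\sum_\sigma t_\sigma\ell_{\sigma(j)} .
\end{equation}
The vectors $b_j^0$ come from \eqref{eq:gates}. They satisfy $|b_j^0|\leq\delta^{-C}$ and do not depend on any of our remaining choices.

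Consider the linear map $(t'_\sigma)\mapsto(\sum_\sigma t'_\sigma\ell_{\sigma(j)})_j$ on the families with $\sum_\sigma t'_\sigma=0$. Its range contains all the tuples of vectors with sum zero. To see this, let $\sigma(j)=i$ and $\sigma(j')=i-1$, and let $\sigma'$ be $\sigma$ with these two values exchanged. The choice $t'_\sigma=1$, $t'_{\sigma'}=-1$ gives $LN_iG_i$ at $j$, its negative at $j'$, and zero elsewhere. Such tuples span, since the $G_i$ span $\R^d$.

The map is $L$ times a fixed one. So there is $C_1$, independent of $R$ and $L$, for which the following choice works. Put $t_*=C_1(\beta+\delta^{-C})/L$ and $t_\sigma=t_*+t'_\sigma$. The contribution of $t_*$ to \eqref{eq:linear} is independent of $j$ and can be absorbed in $b$. We can then choose $b$ and $t'_\sigma$, with $\sum_\sigma t'_\sigma=0$ and $|t'_\sigma|\leq t_*$, so that \eqref{eq:linear} equals $b_j$ for all $j$. Since $\sum_\sigma t_\sigma=(m+1)!\,t_*$, the form $Q$ does not depend on the $b_j$ and obeys the stated bound. Finally, the diagonal matrices $\Gamma$ and the phase $c$ set the constant terms to any prescribed values, without changing the other terms.

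(ii) Follow \eqref{eq:gates} by the operation in (i) that cancels the affine part of its phases, with $\beta=\delta^{-C}$. This proves the claim for $SU(2)$ acting on two adjacent levels. Up to a global phase, every element of $U(m+1)$ is a product of a bounded number of such matrices.
\end{proof}

\begin{proposition}\label{prop:reversal}
If $V$ is a non-separable crystal potential, then $e^{i\tau P^2}\in\Sg$ for every $\tau\in\R$.
\end{proposition}

\begin{proof}
Let $\tau>0$ and $R\geq1$. Fix $L$ large enough for Lemma~\ref{lem:echo} and such that $L\geq16R^2dC_0C_*$. For large $n$ put $\delta=n^{-6}$, and let $\mathsf W_n$ act on the levels $0,\dots,35$, with $\mathbf e$ at level $0$.

Let $y\in\R^d$ with $|y|\leq1/(4R)$. We realise each factor $e^{i(y\cdot\xi)\Theta_r}$ of $\mathsf W_n(y\cdot\xi)$ by Lemma~\ref{lem:echo}(i) with $\beta=\norm{\Theta_r}$, and each factor $\Gamma_r$ by Lemma~\ref{lem:echo}(ii). By \eqref{eq:word-bounds},
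\[
 e^{-iQ_n(\xi)}\,\mathsf W_n(y\cdot\xi)
\]
is realised with error $O(n^5\delta)=O(1/n)$. The quadratic form $Q_n$ \emph{does not depend on $y$}, and
\[
 0\leq Q_n(\xi)\leq\bigl(C_0C_*4^n/L+n^C\bigr)|\xi|^2 .
\]

Diagonalising the positive form on the right of the next equation, we find orthogonal vectors $y_1,\dots,y_d$ with
\[
 2\pi4^n\sum_{i=1}^d(y_i\cdot\xi)^2=d\,Q_n(\xi)+\tau|\xi|^2 .
\]
They satisfy $2\pi|y_i|^2\leq dC_0C_*/L+o(1)$ as $n\to\infty$. Hence $|y_i|\leq1/(4R)$ for large $n$, and $|y_i\cdot\xi|\leq1/4$ on $B_R$. Compose the $d$ corresponding operations. By Lemma~\ref{lem:word}, their product sends $\mathbf e$ to $e^{i\tau|\xi|^2}\mathbf e+O(1/n)$, uniformly in $\xi\in B_R$. We have thus found $U_n\in\Sg$ with $\|(U_n-e^{i\tau P^2})\Pi_R\|=O(1/n)$. Since $R$ is arbitrary, Lemma~\ref{lem:topology} concludes the proof. The case $\tau\leq0$ is in Proposition~\ref{prop:harmonic}.
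\end{proof}

\subsection{The group of reversible evolutions}

Let $\mathcal G=\Sg\cap\Sg^{-1}$, a closed subgroup of $\U$. Let $\mathfrak g$ be the set of continuous, self-adjoint fibred operators $A$ such that $e^{itA}\in\mathcal G$ for all $t\in\R$. By the product and commutator formulas for bounded operators, $\mathfrak g_\C=\mathfrak g+i\mathfrak g$ is a complex Lie algebra. It is invariant under conjugation by $\mathcal G$. It also contains $A$ whenever a bounded sequence $A_n\in\mathfrak g_\C$ satisfies $A_n\to A$ and $A_n^*\to A^*$ strongly on $\X$.

We shall use sections $e_1,e_2,\dots\in\X$ whose values form an orthonormal basis of every fibre. To obtain them, take an orthonormal basis $(\phi_j)$ of $L^2$ of a unit cell and let $e_j(k)\in L^2(\R^d/\Lambda)$ equal $e^{-ik\cdot x}\phi_j(x)$ on that cell. Put $\Pb^{(N)}=\sum_{j\leq N}\kb{e_j}{e_j}$. Since $\B$ is compact, $\Pb^{(N)}\to\mathbb I$ strongly on $\X$.

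\begin{lemma}\label{lem:algebra}
The algebra $\mathfrak g_\C$ contains every norm-continuous family of compact operators.
\end{lemma}

\begin{proof}
Let $G\in\Sigma$ and $A=uS_G+\bar uS_{-G}$, with $u\in\C$ small. By Propositions~\ref{prop:harmonic} and~\ref{prop:reversal},
\[
 e^{-itA}=\lim_{n\to\infty}\bigl(e^{-it(P^2+A)/n}e^{itP^2/n}\bigr)^n\in\Sg,\qquad t\geq0 .
\]
The phase of $u$ is arbitrary, so $S_G\in\mathfrak g_\C$.

For $G\in\Lambda^*$ and $y\in\R^d$ put $A_{G,y}=S_Ge^{iy\cdot P}$, and let $Y_G=\{y\mid A_{G,y}\in\mathfrak g_\C\}$. This set is closed. A direct computation gives
\[
 e^{itP^2}A_{G,y}e^{-itP^2}=e^{it|G|^2}A_{G,y+2tG},\qquad[A_{G,y},S_{G'}]=(e^{iy\cdot G'}-1)A_{G+G',y}.
\]
Hence $Y_G+\R G=Y_G$, and
\begin{equation}\label{eq:rule}
 y\in Y_G,\quad G'\in\Sigma,\quad y\cdot G'\notin2\pi\Z\quad\Longrightarrow\quad y\in Y_{G+G'} .
\end{equation}
Let $G,G'\in\Sigma$ with $G\cdot G'\neq0$, and let $y\in Y_G$. For all but countably many $t$, two applications of \eqref{eq:rule} give first $y+tG\in Y_0$ and then $y+tG\in Y_{G'}$. By closedness, $y\in Y_{G'}$. As the graph on $\Sigma$ is connected, the sets $Y_G$ with $G\in\Sigma$ all coincide. This common set contains $0$ and is invariant under the span of $\Sigma$, so it is $\R^d$. Since $\Sigma$ generates $\Lambda^*$, \eqref{eq:rule} and closedness give $Y_G=\R^d$ for every $G\in\Lambda^*$.

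Integrating in $y$, we get $S_G\mu(P)\in\mathfrak g_\C$ for all $\mu\in C_c^\infty(\R^d)$. For $f,g\in C_c^\infty(\R^d)$, the fibred operator $\kb fg=\sum_GS_Gf(P+G)\overline{g(P)}$ is a finite sum of such terms. By density, $\kb fg\in\mathfrak g_\C$ for all $f,g\in\X$. Finally, a norm-continuous compact family $A$ is the norm limit of $A\Pb^{(N)}=\sum_{j\leq N}\kb{Ae_j}{e_j}$.
\end{proof}

\begin{lemma}\label{lem:isometry}
Let $\Pb$ be a band projection and $Z$ a norm-continuous fibred operator with $Z^*Z=\Pb$. For every $\varepsilon>0$ there is $U\in\mathcal G$ with $\norm{U\Pb-Z}<\varepsilon$.
\end{lemma}

\begin{proof}
Let $Z_1,Z_2$ be two operators with the properties assumed of $Z$, and let $\eta=\norm{Z_1^*Z_2}$. The operator $A=Z_2Z_1^*-Z_1Z_2^*$ is skew-adjoint, and $e^{tA}\in\mathcal G$ by Lemma~\ref{lem:algebra}. We have $\norm{AZ_1-Z_2}\leq\eta$ and $\norm{AZ_2+Z_1}\leq\eta$. Comparing $e^{tA}Z_1$ with $Z_1\cos t+Z_2\sin t$ gives $\|e^{\pi A/2}Z_1-Z_2\|\leq2\eta$.

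Let $D$ be the fibred isometry defined by $De_j=e_{j+1}$. Both $\|\Pb D^N\|$ and $\|Z^*D^N\|$ tend to zero, because $\Pb^{(N)}D^N=0$. For large $N$, apply the previous construction to the pair $(\Pb,D^N\Pb)$ and then to the pair $(D^N\Pb,Z)$.
\end{proof}

\subsection{Controllability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i) and let $W\in\U$. Lemma~\ref{lem:isometry}, applied to $Z=W\Pb^{(N)}$, gives $U_N\in\mathcal G$ with $\|(U_N-W)\Pb^{(N)}\|<1/N$. Then $U_N\to W$ in $\U$. Thus $\Sg=\U$, which is (ii).

Suppose instead that $V$ is separable. Then $\Sigma$ lies in the union of two complementary orthogonal subspaces. Since it generates $\Lambda^*$, we get an orthogonal decomposition $\Lambda^*=\Lambda_1^*\oplus\Lambda_2^*$ with non-zero summands. On $\H_0=\ell^2(\Lambda_1^*)\otimes\ell^2(\Lambda_2^*)$, every $U_a(0)$ is a tensor product. So $U_a(0)\ket0$ stays in the closed set of product vectors. By Lemma~\ref{lem:topology}(ii), some $W\in\U$ sends $\ket0$ outside this set, and (ii) fails.

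For the last assertion, recall that the bounded operators commuting with the translations by $\Lambda$ are the decomposable ones. In the basis $(e_j)$ they form the von Neumann algebra $L^\infty(\B)\mathbin{\bar\otimes}\mathcal B(\ell^2)$, in which the norm-continuous compact families are strongly dense. A unitary element is $e^{iA}$ with $A$ bounded, self-adjoint and decomposable. By Kaplansky's density theorem, $A$ is the strong limit of a bounded sequence $A_n$ of self-adjoint, norm-continuous compact families. Then $e^{iA_n}\in\U=\Sg$ and $e^{iA_n}\to e^{iA}$ strongly. We conclude by Lemma~\ref{lem:topology}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
Equation \eqref{eq:velocity} preserves the norm on each fibre. Hence $\rho_{\Psi(T)}$ is the translate of $\rho_{\Psi_0}$ by $\int_0^TE$. The map $\Psi\mapsto\rho_\Psi$ is continuous from $L^2(\R^d)$ to $L^1(\B)$, and the translates of $\rho_{\Psi_0}$ form a compact set. Thus (i) implies (ii).

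Assume (ii). The states $\Psi_0$ and $\Phi_1=e^{-ia_1\cdot x}\Psi_1$ have the same norm on almost every fibre. Rotating one into the other within their span, fibre by fibre, gives a decomposable unitary operator that sends $\Psi_0$ to $\Phi_1$. By Theorem~\ref{thm:main}, there is an admissible $a$ with $\norm{U_a\Psi_0-\Phi_1}<\varepsilon/2$. Prolong $a$ by a smooth ramp from $0$ to $a_1$, constant near its ends, and so short that it moves the solution of \eqref{eq:velocity} by less than $\varepsilon/2$. The field $E=a'$ satisfies (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bands}]
If $\norm{U_a\Pb_0U_a^*-\Pb_1}<1$, then $\Pb_1U_a\Pb_0$ is an isomorphism between the Bloch bundles. Conversely, the polar decomposition of an isomorphism gives a norm-continuous $Z$ with $Z^*Z=\Pb_0$ and $ZZ^*=\Pb_1$. Convergence $U_n\to U$ in $\U$ implies $\norm{(U_n-U)\Pb_0}\to0$. By Lemma~\ref{lem:isometry}, we can therefore find an admissible $a$ with $\norm{U_a\Pb_0-Z}<\varepsilon$, and then $\norm{U_a\Pb_0U_a^*-\Pb_1}<2\varepsilon$. The last statement is the classification of complex vector bundles over a manifold of dimension at most three by their rank and first Chern class, cf.\ \cite{Pan07}.
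\end{proof}

\section{Conclusions and further applications}\label{sec:conclusions}

We can now answer the question about stray fluxes raised in the introduction. For $k\in\R^d$, regard $U_a(k)$ as the propagator of $(P+k+a(t))^2+V$ on $L^2(\R^d/\Lambda)$.

\begin{proposition}\label{prop:robust}
Let $V$ be a non-separable crystal potential and let $K\subset\R^d$ be compact. The following are equivalent:
\begin{enumerate}[label=\textit{(\roman*)},nosep,leftmargin=*]
\item For every unitary operator $\Gamma$ on $L^2(\R^d/\Lambda)$ there are admissible controls $a_n$ such that $\sup_{k\in K}\norm{U_{a_n}(k)\phi-\Gamma\phi}\to0$ for all $\phi$.
\item No two distinct points of $K$ differ by an element of $\Lambda^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (ii) implies (i) by Lemma~\ref{lem:topology}(ii) and Theorem~\ref{thm:main}. Conversely, $U_a(k+G)=e^{-iG\cdot x}U_a(k)e^{iG\cdot x}$. If $k$ and $k+G$ both lie in $K$, every limit $\Gamma$ commutes with $e^{iG\cdot x}$. For $G\neq0$ this contradicts (i).
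\end{proof}

For the ring of Example~\ref{ex:ring}, any unitary operation can thus be approximated with smooth controls, and hence with strong solutions, uniformly for a stray flux in any closed interval shorter than one flux quantum. The same holds for the offset charge of a Cooper-pair box.

The obstruction in Theorem~\ref{thm:bands} is tied to uniformity in $k$. It disappears if the error is averaged over the Brillouin torus.

\begin{proposition}\label{prop:mean}
Let $V$ be a non-separable crystal potential and let $\Pb_0,\Pb_1$ be band projections of equal rank. For every $\varepsilon>0$ there is an admissible control with
\[
 \int_\B\norm{U_a(k)\Pb_0(k)U_a(k)^*-\Pb_1(k)}^2\d k<\varepsilon .
\]
\end{proposition}

\begin{proof}
Choose measurable orthonormal frames of the two Bloch bundles, and complete them to measurable orthonormal bases of the fibres. This gives a decomposable unitary operator that sends the first frame to the second. Approximate it on the finitely many vectors of the first frame, using the last assertion of Theorem~\ref{thm:main}.
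\end{proof}

The results have clear limits. They concern independent particles, and the potentials do not include $\delta$-interactions or the general circuits of \cite{BLP23}. The averaging in Proposition~\ref{prop:harmonic} uses large fields, and we do not know whether the theorems remain true under a constraint $|E|<r$. Finally, we give no useful upper bound for the control time. It cannot be arbitrarily small in general. For bounded $V$, Duhamel's formula shows that a propagator $U_a$ of duration $T$ differs by at most $T\norm V_\infty$ from a function of $P$, and such an operator leaves the momentum distribution unchanged.

\end{document}
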